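# FoldMix: How to Turn $n$ Examples into $n^r$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of data augmentation often treat $m\gg n$ augmented examples as independent draws from a biased distribution, although all of them are computed from the same $n$ real examples. We study how far this can be true. For ordinary mixup it fails at $m=O(n)$. We consider FoldMix, which combines $r$ examples by a group operation. On binary data it is mixup followed by a fixed coordinatewise map. For every training algorithm with $s$ bits of state, FoldMix simulates augmentation by the task's *unknown* symmetry subgroups for about $(n/s)^r$ steps. The exponent $r$ is optimal among all augmentations that read $r$ examples. We then correct the bias. For every target on the Boolean cube with uniform inputs, $O(s+\log M)$ real examples simulate a stream of fresh noisy examples worth $M$ clean ones, with the target's Fourier coefficients rounded to any fixed precision. The generator does no learning, and the bound does not depend on the dimension. For kernel machines of unlimited size, the sample complexity of $k$-sparse parities under $r$-fold label mixing is $\Theta\big(r\binom dk^{1/r}\big)$.

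## 1 Introduction

Data augmentation enlarges a training set by computing new examples from the given ones. Label-mixing methods such as mixup (Zhang et al., 2018; Tokozume et al., 2018) combine several examples at once and need no knowledge of the task. Xu et al. (2020) model their output as $m\gg n$ draws from a distribution with the correct input marginal and biased labels. They correct the bias by modifying the loss (MixLoss) or by finishing on the real data (AugDrop). In their experiments with three and ten mixed images, accuracy falls as more images are mixed and largely recovers under either correction.

In that model the supply of new examples is an assumption. Any real augmentation has to manufacture them from the training set, which raises two questions:

- **How many fresh examples can be simulated by mixing $n$ real ones?**
- **Can the data bias be removed without giving up this gain?**

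Augmented data carry no information beyond the real data, so an unrestricted learner gains nothing from them. Training algorithms are more limited: they keep a state of bounded size, or they fit a fixed kernel. We show that for such learners the gain can be exponential. Our contributions are the following.

- We prove that mixing $r$ examples by a group operation simulates every hidden symmetry subgroup of the data. If the symmetry holds up to a bias $\delta$, the simulation lasts for $(C\delta+C(s+r)/n)^{-r}$ steps against learners with $s$ bits of state. No augmentation that reads $r$ examples can in general supply more than $O(n^r)$ fresh ones.
- Our main result is a label correction, **FoldLabel**, that realizes the premise of Xu et al. for every target on the Boolean cube. Its output is indistinguishable from independent draws from a fixed distribution with the correct input marginal and controlled bias. The effective sample size is exponential in $n$.
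- We give two results that need no bound on the state. Dropping the augmentation (**FoldDrop**) learns sparse targets with no residual bias. For kernel machines we determine the sample complexity at each mixing order.

## 2 Related Work

Chen et al. (2020) and Mei et al. (2021) quantify the gain from augmenting by a known group. Huang et al. (2022) study the dependence among augmented examples. For mixup, Zou et al. (2023) prove a benefit in learning rare features, and Oh and Yun (2023) prove sample savings for linear classification of Gaussian classes. In our setting the symmetry is unknown, and the main guarantee covers every architecture and update rule of a given size.

Sample amplification (Axelrod et al., 2020) asks for an enlarged dataset that fools an unrestricted tester. The gain is then small: for $d$-dimensional Gaussians it is $\Theta(n/\sqrt d)$ extra examples. Lyubashevsky (2005) generates new examples of a noisy parity by adding old ones, and FoldMix uses this operation. His guarantee holds against unrestricted testers, with $n>d$ and about $d/\log n$ summands.

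Sums of a few random seeds also appear in cryptography (Bellare et al., 1999). Garg et al. (2020) show that $r$-fold sums of $n$ uniform bits fool streaming algorithms with memory $n^{1-\Omega(1)}$ for $n^{\Omega(r)}$ steps. Dai et al. (2020) obtain about $(n/s)^{r/2}$ steps for the related encryption scheme. These are the closest precedents of Theorem 1. They concern exactly uniform seeds, whereas we need arbitrary data distributions and approximate symmetries. They do not address bias correction.

Our proofs borrow several tools:

- a ghost sample with hidden selectors (Steinke and Zakynthinou, 2020);
- hypercontractivity to bound what a short message reveals (Gavinsky et al., 2007);
- a chain rule for Hellinger distance (Jayram, 2009);
- randomized rounding (Impagliazzo et al., 2022);
- Bogolyubov's smoothing by repeated convolution (see Tao and Vu, 2006).

## 3 Preliminaries and Notations

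An example $z=(x,y)$ lies in a second-countable locally compact abelian group $G$, written multiplicatively. The real data $\mathcal D=(z_1,\dots,z_n)$ are independent with law $P$. For $A\subseteq[n]$ we write $z_A=\prod_{i\in A}z_i$, and we use the same notation for other products. Put $N_r=\sum_{j\le r}\binom nj$.

The main case is the *cube model*. Here $G=\{\pm1\}^d\times\{\pm1\}$, the input $x$ is uniform, and $f(x)=\mathbb E[y\mid x]$ is arbitrary. The characters are $\chi_S(x)=\prod_{j\in S}x^{(j)}$, and $\hat f(\chi)=\mathbb E[y\chi(x)]$. Norms of functions on the cube are $L^2$ norms under the uniform law. For $|g|\le1$, let $P[g]$ be the law with $x$ uniform and $\mathbb E[y\mid x]=g(x)$.

We write TV for total variation distance, and
$$H^2(p,q)=\int(\sqrt p-\sqrt q)^2,\qquad \Delta(p,q)=\int\frac{(p-q)^2}{p+q}.$$
Both are jointly convex, and $H^2\le\Delta\le2H^2$. Also, $H^2$ is at most each of $\mathrm{KL}(p\|q)$, $\int|p-q|$ and $\int(p-q)^2/p$.

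**Definition 1 (capacity).** A learner starts from a fixed state $M_0$. On reading $\tilde z_t$, it draws $M_t$ from a kernel $K_t(\cdot\mid M_{t-1},\tilde z_t)$. It has *capacity* $s$ if there are probability measures $\pi_t$ with $\int(dK_t/d\pi_t)^2d\pi_t\le e^s$ for every previous state and example. For two random streams of length $m$, $\mathrm{Adv}_s$ is the supremum, over such learners, of the TV distance between the two laws of $M_m$.

A learner with $s$ bits of state has capacity $s$, by taking $\pi_t$ uniform. This covers SGD and Adam on any network at finite precision. A learner that keeps its state in a Euclidean ball of radius $W$ and then adds standard Gaussian noise has capacity $W^2$, in any dimension. Learners may know $P$ and use unlimited computation, but they see $\mathcal D$ only through the stream.

**Definition 2 (symmetry and data bias).** Let $V$ be a compact subgroup of $G$, and let $P_V$ be the law of $zv$, where $z\sim P$ and $v$ is uniform on $V$. The *bias* of $V$ is $\delta=H^2(P,P_V)$. To *symmetrize* a stream by $V$ is to multiply each example by a fresh uniform element of $V$.

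Thus $\delta\le\mathrm{KL}(P\|P_V)$, the measure of bias that Xu et al. use for label-preserving augmentation. For example, if some coordinates are uniform and independent of everything else, they form a subgroup with $\delta=0$. The remaining coordinates and the label may have any joint law. Independent Gaussian nuisance coordinates reduce to this case after mapping them to the circle by their distribution function.

**Definition 3 (mixing rule).** A mixing rule of orders $[r,R]$, where $1\le r\le R\le n$, is a law of $(j,z_0)\in\{r,\dots,R\}\times G$ chosen independently of $\mathcal D$. At each step it draws $(j,z_0)$ and a uniform $j$-subset $A\subseteq[n]$, and outputs $z_0z_A$. **FoldMix** of order $r$ is the rule $j=r$, $z_0=1$.

On the cube, FoldMix is equal-weight mixup of $r$ examples followed by the map $a\mapsto\cos(\pi r(1-a)/2)$ on each coordinate and on the label. It preserves the uniform input marginal.

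## 4 Main Results

We first note that ordinary mixup does not supply many fresh examples. All proofs are in the appendix.

**Lemma 1.** *Suppose the first input coordinate is a uniform sign. Let each augmented input be a convex combination of any number of uniformly chosen real inputs, with weights independent of the data and indices. Let $\tilde P$ be the law of one augmented example. For $m=1000n$ and some $s=O(\log n)$,*
$$\mathrm{Adv}_s(\text{mixup stream},\tilde P^{\otimes m})\ge0.15.$$

**Remark.** Averaging preserves the sampling error of the real data. A group operation multiplies the errors of the $r$ examples together, and the rest of this section exploits that.

### 4.1 FoldMix: Simulating Unknown Symmetries

**Theorem 1.** *Let $P$ be any distribution on $G$, and let $V$ be any compact subgroup, with bias $\delta$. Let $\mathsf Z$ be $m$ outputs of a mixing rule of orders $[r,R]$, and let $\mathsf Z_V$ be its symmetrization by $V$. Then*
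$$\mathrm{Adv}_s(\mathsf Z,\mathsf Z_V)\le2\sqrt m\left(32\delta+\frac{350(s+2R)}{n}\right)^{r/2}.\tag{1}$$

**Remark.** The rule does not depend on $V$, so (1) holds for all subgroups at once. It does not involve the dimension or the size of $G$. The bias of an approximate symmetry is raised to the same power as the sampling error.

If $f$ is a parity, $P$ is uniform on a subgroup $V$, and symmetrized FoldMix is exactly $P^{\otimes m}$. So $n$ examples act as $(n/C(s+r))^r$ fresh ones.

Some limit on the learner is necessary. When $d\gg n$, a learner that stores $n+1$ mixed inputs finds a linear dependence that fresh inputs would not have.

The exponent cannot be improved by any other design. An *$r$-ary augmentation* produces each output independently by choosing at most $r$ indices, without looking at the data, and applying an arbitrary fixed randomized map to those examples.

**Theorem 2.** *For every $r$-ary augmentation in the cube model and every $\gamma\in(0,1]$, there is a parity target $\chi$ such that*
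$$\mathrm{Adv}_{d+1}\big(\text{augmented stream},P[\gamma\chi]^{\otimes m}\big)\ge\frac13\Big(\gamma-\frac{N_r}{m}-m2^{-d}\Big).$$

**Remark.** Take $m=\lceil4N_r/\gamma\rceil$ and $d=\lceil\log_2(4m/\gamma)\rceil$. A learner with $O(r\log n+\log(1/\gamma))$ bits then has advantage at least $\gamma/6$. For fixed $r$ and memory of this order, the two theorems place the best possible number of fresh examples between $\Omega((n/\log n)^r)$ and $O(n^r)$.

### 4.2 FoldLabel: Correcting Data Bias by Modified Labels

In the cube model, FoldMix replaces each coefficient $\hat f(\chi)$ by $\hat f(\chi)^r$. This bias is severe for large $r$. We undo it by randomizing the order and the sign of the label according to a polynomial $p(t)=\sum_{j=r}^Rc_jt^j$.

> **Algorithm 1: FoldLabel**
>
> **Input:** $\mathcal D$, precision $\varepsilon$, order $r$.
>
> 1. Draw an offset $u$ uniformly from a finite set $\mathcal U_\varepsilon$. Take the polynomial $p$ and scale $\gamma$ constructed from $(\varepsilon,u,r)$ in Appendix E.
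> 2. Split $\mathcal D$ into $\lfloor n/3\rfloor$ disjoint triples, and replace each triple by its product.
> 3. For $t=1,\dots,m$:
>    - With probability $\gamma|c_j|$ for each $j$, multiply $j$ distinct random triple products, and multiply the label by $\operatorname{sign}(c_j)$.
>    - With the remaining probability, multiply $r$ of them, and multiply the label by a uniform sign.

Define the rounded target
$$g_u=\sum_\chi\varepsilon\Big\lfloor\frac{\hat f(\chi)}{\varepsilon}+u\Big\rfloor\chi .$$
It does not depend on $\mathcal D$.

**Theorem 3.** *For every $\varepsilon\in(0,1/2]$ there are constants $\Lambda$ and $C$, depending only on $\varepsilon$, with the following properties. FoldLabel of order $r$ has $\gamma=\Lambda^{-r}$ and reads at most $Cr$ real examples per output. For every $d$, every $f$ in the cube model, and all but an $\varepsilon$ fraction of the offsets $u$:*

*(a) Every character satisfies $|\hat g_u(\chi)-\hat f(\chi)|\le\min\{\varepsilon,3|\hat f(\chi)|\}$.*

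*(b) If $n\ge C(s+r)$ and $m\le4^r/\gamma^2$, then*
$$\mathrm{Adv}_s\big(\text{FoldLabel stream},\,P[\gamma g_u]^{\otimes m}\big)\le C\,2^{-r}.$$

*If all coefficients of $f$ are integer multiples of $\varepsilon$, then every offset works and $g_u=f$.*

**Remark.** The factor $\gamma$ is label noise of known strength. Consider a loss whose gradient is affine in the label, such as the cross-entropy or square loss. Dividing the labels by $\gamma$ and averaging $\gamma^{-2}$ examples gives an unbiased gradient for the target $g_u$, with a variance bound free of $\gamma$. In this sense the stream is worth $M=4^r$ clean examples. It uses
$$n=O_\varepsilon(s+\log M)\ \text{ real examples and }\ M^{O_\varepsilon(1)}\ \text{ augmented ones.}$$

By (a), rounding creates no new Fourier components, and $\|g_u-f\|^2\le3\varepsilon\sum_\chi|\hat f(\chi)|$. Boolean functions of $k$ coordinates and decision trees of depth $k$ have no bias at $\varepsilon=2^{-k}$. For fixed $k$, suppose a method with $d^{1+o(1)}$ bits of state learns such a target from $\mathrm{poly}(d)/\gamma^2$ fresh noisy examples. Then it also learns it from $d^{1+o(1)}$ real examples, with polynomial overhead.

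The theorem does not follow from first learning $f$ and then sampling. Finding the large coefficients of $f$ includes learning parity with noise, for which no polynomial-time algorithm is known, and it is impossible when $n\ll d$. FoldLabel only multiplies $O_\varepsilon(r)$ examples per output.

### 4.3 FoldDrop: Correcting Data Bias by Dropping the Augmentation

The constants in Theorem 3 grow very quickly as $\varepsilon$ decreases. Since $\hat f$ and $\hat f^{\,r}$ have the same support, we can instead select features on uncorrected data and then drop the augmentation, following AugDrop.

Suppose $f$ depends only on a set $J$ of at most $k\le\sqrt d$ coordinates. Suppose also that each $j\in J$ lies in some $S$ with $|\hat f(\chi_S)|\ge\alpha$. Labels may be noisy. Let $h_w(x)=\prod_j(1+w_jx^{(j)})$, which is a single normalized exponential unit.

- **Stage I.** On $m$ FoldMix examples of even order $r$, compute the gradient of $\frac1m\sum_t\tilde y_th_w(\tilde x_t)$ at $w=d^{-1/2}(1,\dots,1)$. Keep the coordinates whose partial derivative is at least $\theta=\frac12\alpha^rd^{-(k-1)/2}$.
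- **Stage II.** For each sign pattern of the kept coordinates, predict the average of the matching real labels, or $0$ if there are none.

**Theorem 4.** *There is an absolute constant $C$ such that, if $n\ge Ckr^2\alpha^{-2}d^{k/r}$ and $m\ge C\alpha^{-2r}d^k$, then with probability at least $0.9$, Stage I keeps exactly $J$ and the final predictor $h$ satisfies $\|h-f\|^2\le40\cdot2^k/n$.*

**Remark.** Reading the relevant coordinates from one gradient follows Barak et al. (2022). For a parity the signal has size $d^{-(k-1)/2}$, which is below the sampling error of unaugmented data unless $n\gtrsim d^{k-1}$. With $r\approx k\log d$, FoldDrop needs $O(k^3\alpha^{-2}\log^2d)$ real examples. It runs in polynomial time for fixed $k$ and $\alpha$.

### 4.4 Kernel Machines of Unlimited Size

A *linear learner* outputs $h_0+\sum_t\tilde y_th_t$, where the functions $h_t$ depend only on the augmented inputs and independent randomness. Kernel ridge regression and kernel gradient descent on the square loss are examples, with any kernel.

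An augmentation has *label degree* $r$ if its inputs are generated without the labels and, given the real inputs and its randomness, each label is a polynomial of degree at most $r$ in $y_1,\dots,y_n$. Ordinary mixup has label degree one, however many images it mixes. FoldMix has label degree $r$.

Let $\Gamma$ be a set of $D$ characters, and define the linear learner
$$h_\Gamma(x)=\frac1m\sum_t\tilde y_t\sum_{\chi\in\Gamma}\chi(\tilde x_t)\chi(x).$$

**Theorem 5.** *In the cube model:*

*(a) For every linear learner and every augmentation of label degree $r$, some $f\in\Gamma$ has $\mathbb E\|h-f\|^2\ge1-N_r/D$.*

*(b) With FoldMix of order $r$, every $f\in\Gamma$ has $\mathbb E\|h_\Gamma-f\|^2\le D/\binom nr+D/m$.*

*(c) Let $f$ lie in the span of $\Gamma$. With FoldLabel, $n\ge Cr$, and an offset as in Theorem 3,*
$$\mathbb E\|h_\Gamma/\gamma-g_u\|^2\le D\Big(16\cdot64^{-r}+\frac1{m\gamma^2}\Big).$$

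**Remark.** We have $(n/r)^r\le\binom nr\le N_r\le(en/r)^r$ for $n\ge r$. Hence, for $1\le r\le\log_2(D/2)$, error $1/2$ requires and is achieved with $n=\Theta(rD^{1/r})$.

For $k$-sparse parities, $D=\binom dk$. The case $r=1$ is the known kernel lower bound (Allen-Zhu and Li, 2020; Hsu, 2025), whose dimension argument we reuse. Mixing lowers that barrier to $O(k\log d)$ with the same kernel. Part (c) gives the logarithmic bound for all targets of degree at most $k$, up to rounding.

## 5 Conclusions and Future Work

Mixing $r$ examples by a group operation can raise the effective sample size to the power $r$, and no augmentation that reads $r$ examples does better in general. The resulting bias can be corrected through the labels or removed by a final stage on real data.

The symmetries we simulate are subgroups of the mixing group, and our bias corrections assume uniform binary inputs. Theorems 1 and 3 need a capacity below $n$, and the constants of Theorem 3 are far from practical. We have run no experiments. Two open questions are whether polynomial dependence on $1/\varepsilon$ is possible, and whether a suitable mixing group can be learned for natural images.

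## Appendix A. Technical Results

**Lemma 2.** *Let $\mathbb P,\mathbb Q$ be laws of $(X_0,\dots,X_m)$ that agree on $X_0$. Let $p_t,q_t$ be their conditional laws of $X_t$ given the past. Then*
$$\mathrm{TV}(\mathbb P,\mathbb Q)\le2\Big(\sum_t\mathbb E_{\mathbb P}H^2(p_t,q_t)\Big)^{1/2}.$$

*Proof.* Work under $\mathbb P$. Put $\ell_t=\sqrt{q_t/p_t}\,(X_t)$ and $L=\prod_t\ell_t$. Define $W_0=1$ and $W_t=\min\{1,W_{t-1}\ell_t\}$, so that $W_m\le\min\{1,L\}$. Then
$$\mathrm{TV}=\mathbb E(1-L^2)_+\le2\,\mathbb E(1-W_m).$$
Given the past, $\ell_t$ has mean $1-H^2(p_t,q_t)/2$ and second moment at most $1$. Therefore
$$\mathbb E[(1-W_t)^2\mid\text{past}]\le\mathbb E[(1-W_{t-1}\ell_t)^2\mid\text{past}]\le(1-W_{t-1})^2+H^2(p_t,q_t).$$
Sum over $t$ and apply Cauchy–Schwarz. ∎

**Lemma 3.** *Let $\sigma_1,\dots,\sigma_n$ be independent signs with arbitrary means, and put $\xi_i=\sigma_i-\mathbb E\sigma_i$. Suppose that, given $\sigma$, the variable $M$ has a density $\rho(\cdot\mid\sigma)$ with respect to a probability measure $\pi$, and that $\int\rho^2d\pi\le e^s$. Then for $l\ge1$,*
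$$\mathbb E\sum_{|B|=l}\mathbb E[\xi_B\mid M]^2\le\frac{(8e(s+2l))^l}{l!}.$$

*Proof.* We use Bonami's inequality (O'Donnell, 2014, Theorem 9.21): a polynomial $Z$ of degree $l$ in independent uniform signs satisfies $\|Z\|_q\le(q-1)^{l/2}\|Z\|_2$ for $q\ge2$.

Let $(c_B)_{|B|=l}$ be a unit vector and let $\sigma'$ be an independent copy of $\sigma$. By Jensen's inequality, replacing each $\xi_i$ by $\sigma_i-\sigma_i'$ cannot decrease the $L^q$ norm of $\sum_Bc_B\xi_B$. These differences are symmetric and at most $2$ in absolute value. Conditioning on their absolute values gives
$$\Big\|\sum_Bc_B\xi_B\Big\|_q^2\le(4q)^l.\tag{2}$$

Now let $c(M)$ be a unit vector in the direction of $(\mathbb E[\xi_B\mid M])_{|B|=l}$, and put $Z=\sum_Bc_B(M)\xi_B$. The quantity to be bounded is $\mathbb E\big[\mathbb E[Z\mid M]^2\big]\le\mathbb EZ^2$.

Take norms under the product of $\pi$ and the law of $\sigma$. For $q\ge2$, Hölder's inequality, interpolation and (2) give
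$$\mathbb EZ^2=\|\rho Z^2\|_1\le\|\rho\|_{q/(q-1)}\|Z\|_{2q}^2\le\|\rho\|_1^{1-2/q}\|\rho\|_2^{2/q}(8q)^l\le e^{s/q}(8q)^l.$$
Choose $q=2+s/l$ and use $l!\le l^l$. ∎

For a vector $\omega\in\mathbb R^n$, let $e_j(\omega)$ be the average of $\omega_A$ over all $j$-subsets $A$. For a polynomial $p$, put
$$\|p\|_{a,\rho}=\sum_l\frac{|p^{(l)}(a)|}{l!}\rho^l.$$
This norm is submultiplicative.

**Lemma 4.** *Let $\omega_1,\dots,\omega_n$ be independent signs with mean $a$.*

*(i) $\operatorname{Var}e_j(\omega)\le(a^2+j/n)^j-a^{2j}$. If $a=0$, then $\mathbb Ee_j(\omega)^2=\binom nj^{-1}\le(j/n)^j$.*

*(ii) If $p(t)=\sum_{j\le R}c_jt^j$ and $R/n\le\rho^2\le1$, then for every real $b$,*
$$\Big\|\sum_jc_je_j(\omega)-b\Big\|_2\le\|p-b\|_{a,\rho}.$$

*Proof.* With $\xi_i=\omega_i-a$, expanding the products gives $e_j(\omega)=\sum_l\binom jla^{j-l}e_l(\xi)$. The variables $e_l(\xi)$ are orthogonal, with second moments $(1-a^2)^l/\binom nl$. Part (i) follows from $\binom jl/\binom nl\le(j/n)^l$.

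The same expansion gives $\sum_jc_je_j(\omega)=\sum_lp^{(l)}(a)e_l(\xi)/l!$. For $l\le R$ we have $\|e_l(\xi)\|_2\le\rho^l$, so (ii) follows from the triangle inequality. ∎

## Appendix B. Proof of Lemma 1

The learner rounds the first coordinate of each input to a random sign with the same mean, and stores the running sum. Let $\bar a$ be the mean of that coordinate in $\mathcal D$. Given $\mathcal D$, the rounded signs are independent with mean $\bar a$. Under $\tilde P^{\otimes m}$ they are independent with mean $0$.

Since $\mathbb E\bar a^2=1/n$ and $\mathbb E\bar a^4\le3/n^2$, the Paley–Zygmund inequality gives $|\bar a|\ge1/(2\sqrt n)$ with probability at least $3/16$. In either experiment, the average of the signs is at least $1/(4\sqrt n)$ from its conditional mean with probability at most $16n/m=0.016$. Testing whether its absolute value is at least $1/(4\sqrt n)$ has advantage at least $3/16-0.032>0.15$. ∎

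## Appendix C. Proof of Theorem 1

Let $\eta=32\delta+350(s+2R)/n$. We may assume $\eta<1$, so that $n\ge2R$. Let $U=(z_1V,\dots,z_nV)$ be the list of cosets. Given $U$, the symmetrized examples are independent with a common law $Q_U$. Fix a learner running on $\mathsf Z$, and let $\nu_t$ be the conditional law of $\tilde z_t$ given $(U,M_{t-1})$.

**Step 1: reduction to one example.** It suffices to prove
$$\mathbb E\,\Delta(\nu_t,Q_U)\le\eta^r\quad\text{for every }t.\tag{3}$$
To see this, consider the process that draws $U$ and then, at each step, draws $\tilde z_t$ from $\nu_t(\cdot\mid U,M_{t-1})$ and applies the learner's update. By induction, $(U,M_t)$ has the same law as in the real run. Compare this process with the symmetrized run using Lemma 2, with $X_0=U$ and $X_t=(\tilde z_t,M_t)$. The update kernels agree, so the transitions have squared Hellinger distance $H^2(\nu_t,Q_U)\le\Delta(\nu_t,Q_U)$. This gives (1).

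Since $\Delta$ is jointly convex and translation invariant, it is enough to prove (3) when $\tilde z_t=z_A$ for a uniform subset $A$ of a fixed size $j\in[r,R]$. Write $M=M_{t-1}$, and note that $A$ is independent of $(\mathcal D,M)$.

**Step 2: a ghost sample.** Define
$$\varphi=\frac{d\nu_t-dQ_U}{d\nu_t+dQ_U}.$$
This function on $G$ is bounded by $1$ and determined by $(U,M)$. With $v$ independent and uniform on $V$,
$$\bar\Delta:=\mathbb E\Delta(\nu_t,Q_U)=\mathbb E[\varphi(z_A)-\varphi(z_Av)]=\mathbb E[\varphi(z_A)^2+\varphi(z_Av)^2].\tag{4}$$
Draw independent uniform $v_1,\dots,v_n\in V$, and put
$$F_A=\sum_{B\subseteq A}(-1)^{|B|}\varphi(z_Av_B).$$
For nonempty $B$, the product $v_B$ is uniform on $V$ and independent of $(\mathcal D,M)$. Also $\sum_{B\ne\emptyset}(-1)^{|B|}=-1$. So (4) and Cauchy–Schwarz give
$$\mathbb EF_A=\bar\Delta,\qquad\mathbb EF_A^2\le4^j\bar\Delta.\tag{5}$$

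Draw independent uniform signs $\sigma_i$. Let $\zeta_i=(z_i,z_iv_i)$ if $\sigma_i=1$, and $\zeta_i=(z_iv_i,z_i)$ otherwise. The list $\zeta$ determines $U$. Exchanging $z_i$ and $z_iv_i$ for one $i\in A$ reverses the sign of $F_A$. Hence $\sigma_AF_A$ is a function of $(\zeta,M,A)$.

Conditioning on $(\zeta,M,A)$ and applying Cauchy–Schwarz gives
$$\bar\Delta^2\le\mathbb EF_A^2\cdot\mathbb E\big[\mathbb E[\sigma_A\mid\zeta,M,A]^2\big].$$
By (5), it follows that
$$\bar\Delta\le4^j\binom nj^{-1}\,\mathbb E\sum_{|A|=j}\mathbb E[\sigma_A\mid\zeta,M]^2.\tag{6}$$

**Step 3: the contribution of the bias.** Given $\zeta$, the signs $\sigma_i$ are independent with means $b_i=\mathbb E[\sigma_i\mid\zeta_i]$. The $b_i$ are independent and identically distributed.

Let $\Pi$ be the law of $(z,zv)$ for $z\sim P$, and let $\Pi'$ be its image under exchange of the two entries. Let $\Pi_0$ be the law of $(z,zv)$ for $z\sim P_V$. Then $\Pi_0$ is invariant under exchange, and $H^2(\Pi,\Pi_0)=\delta$. By Bayes' rule and the triangle inequality for $H$,
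$$\beta:=\mathbb Eb_i^2=\tfrac12\Delta(\Pi,\Pi')\le H^2(\Pi,\Pi')\le4\delta.$$

**Step 4: the contribution of the state.** Given $(\zeta,\sigma)$, the law of $M$ is a mixture of the learner's update kernels, or a fixed point mass if $t=1$. By convexity it satisfies the density bound of Lemma 3. We may therefore apply that lemma conditionally on $\zeta$.

With $\xi_i=\sigma_i-b_i$, we have $\sigma_A=\sum_{B\subseteq A}b_{A\setminus B}\xi_B$. Thus
$$\mathbb E[\sigma_A\mid\zeta,M]^2\le2^j\sum_{B\subseteq A}b_{A\setminus B}^2\,\mathbb E[\xi_B\mid\zeta,M]^2.$$
Sum over $A$, and drop the requirement that $B$ and $A\setminus B$ be disjoint. Apply Lemma 3 and then average over $\zeta$. With $\kappa=8e(s+2R)$, this gives
$$\mathbb E\sum_{|A|=j}\mathbb E[\sigma_A\mid\zeta,M]^2\le2^j\sum_{l=0}^j\binom n{j-l}\beta^{j-l}\frac{\kappa^l}{l!}.$$
Since $n\ge2j$, we have $\binom n{j-l}/\binom nj\le l!\binom jl(2/n)^l$. Substituting into (6) and using $128e<350$,
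$$\bar\Delta\le8^j\Big(\beta+\frac{2\kappa}n\Big)^j\le\eta^j\le\eta^r.$$
This proves (3). ∎

## Appendix D. Proof of Theorem 2

Let $\epsilon$ be the largest advantage over all parity targets, and draw the target $\chi$ uniformly from the $2^d$ characters. A learner can store the single sign $\tilde y_1\chi(\tilde x_1)$. Therefore $\mathbb E[\tilde y_1\chi(\tilde x_1)]\ge\gamma-2\epsilon$.

Condition on the selected indices, the selected examples and the output. Then $\chi$ is uniform among the characters consistent with those examples. If $\tilde x_1$ is outside the group generated by their inputs, $\chi(\tilde x_1)$ has conditional mean zero. So the set $T=\{x_A:|A|\le r\}$, which has at most $N_r$ elements, satisfies
$$\Pr(\tilde x_1\in T)\ge\gamma-2\epsilon.$$

A second learner stores $\tilde x_1$ and raises a flag if it appears again. It uses $d+1$ bits. On fresh data the flag has probability at most $m2^{-d}$. Put $q_x=\Pr(\tilde x_1=x\mid\mathcal D)$. On augmented data the flag has probability at least
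$$\mathbb E\sum_{x\in T}q_x\big(1-(1-q_x)^{m-1}\big)\ge\gamma-2\epsilon-\frac{N_r}m,$$
because $q(1-q)^{m-1}\le1/m$. Hence $\epsilon\ge\gamma-2\epsilon-N_r/m-m2^{-d}$. ∎

## Appendix E. Construction of FoldLabel and Proof of Theorem 3

**Step 1: the offsets.** Put $N_0=\lceil64/\varepsilon^3\rceil$ and
$$\mathcal U_\varepsilon=\Big\{\frac14+\frac i{2N_0}:0\le i<N_0\Big\}.$$
For an offset $u$, write $[a]=\varepsilon\lfloor a/\varepsilon+u\rfloor$. Then $|[a]-a|\le3\varepsilon/4$, and $[a]=0$ when $|a|<\varepsilon/4$. These two facts prove (a). By Parseval's identity, $g_u$ has at most $16/\varepsilon^2$ nonzero coefficients. Each is at most $2$ in absolute value, so $|g_u|\le32/\varepsilon^2$.

Call $a\in[-1,1]$ *safe* for $u$ if $a/\varepsilon+u$ is at distance at least $1/(8N_0)$ from the integers. Every $a$ with $|a|\le\varepsilon/8$ is safe for all offsets. Any other $a$ is unsafe for at most one offset. At most $64/\varepsilon^2$ coefficients of $f$ exceed $\varepsilon/8$ in absolute value. Hence, for all but an $\varepsilon$ fraction of offsets, every coefficient of $f$ is safe. We prove (b) for these offsets.

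Multiples of $\varepsilon$ are safe for every offset and are fixed by rounding. This gives the last claim of the theorem.

**Step 2: the polynomial.** This step does not involve $f$. Fix $u$. On the compact set $\{a^3:a\text{ safe}\}$, the map $a^3\mapsto[a]$ is locally constant. It takes values in a finite set $\mathcal B\subset[-2,2]$ and sends $0$ to $0$.

For each nonzero $b\in\mathcal B$, use the Weierstrass theorem to approximate the indicator of $[a]=b$ uniformly on this set by a polynomial $L_b$. Subtract its value at $0$, and put $L_0=1-\sum_{b\ne0}L_b$. If the approximations are accurate enough, then $\sum_{b\ne[a]}|L_b(a^3)|\le1/128$ for every safe $a$. Consequently, for a small enough $\rho\in(0,1]$,
$$\sum_bL_b=1,\qquad L_b(0)=0\ \ (b\ne0),\qquad\sum_{b\ne[a]}\|L_b\|_{a^3,\rho}\le\frac1{64}\ \ (a\text{ safe}).\tag{7}$$
In particular $\|L_{[a]}\|_{a^3,\rho}\le2$. There are finitely many offsets, so we can use one $\rho$, one degree bound $d_0$, and one bound $\lambda\ge\sum_b\|L_b\|_{0,1}$ for all of them. These depend only on $\varepsilon$.

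Define
$$p(t)=\sum_{(b_1,\dots,b_{2r})\in\mathcal B^{2r}}\operatorname{mode}(b_1,\dots,b_{2r})\prod_{i=1}^{2r}L_{b_i}(t),$$
where the mode is a most frequent entry, with ties broken arbitrarily. A tuple with nonzero mode has at least $r$ nonzero entries, so $t^r$ divides $p$. Thus $p=\sum_{j=r}^Rc_jt^j$, with $R=2rd_0$ and $\sum_j|c_j|\le2\lambda^{2r}$.

Let $a$ be safe. The products in the definition of $p$ sum to $1$. A tuple whose mode differs from $[a]$ has at least $r$ entries different from $[a]$. Grouping tuples by the set $I$ of such positions, (7) gives
$$\|p-[a]\|_{a^3,\rho}\le4\sum_{I\subseteq[2r],\,|I|\ge r}64^{-|I|}\,2^{2r-|I|}\le4\cdot8^{-r}.\tag{8}$$

Set $\Lambda=\max\{2\lambda^2,64/\varepsilon^2\}$ and $\gamma=\Lambda^{-r}$. Then $\gamma\sum_j|c_j|\le1$, so Algorithm 1 is well defined. Also $|\gamma g_u|\le1/2$.

Put $n'=\lfloor n/3\rfloor$. Choose $C$ so large that $3R\le Cr$ and that $n\ge C(s+r)$ implies
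$$\frac R{n'}\le\rho^2,\qquad\frac{350(s+2R)}{n'}\le\frac1{32\Lambda^2}.\tag{9}$$

**Step 3: triple products have an approximate symmetry.** The $n'$ triple products $(x_i',y_i')$ are independent with law $P[f_3]$, where $\hat f_3=\hat f^{\,3}$.

Put $\tau=1/(1024\Lambda^2)$. Let $\mathcal H$ be the group generated by the characters with $|\hat f(\chi)|\ge\tau$. There are at most $\tau^{-2}$ such characters, so $|\mathcal H|\le2^{1/\tau^2}$. Define
$$V=\{(v,1):\chi(v)=1\text{ for all }\chi\in\mathcal H\}.$$
Averaging over $V$ deletes exactly the coefficients outside $\mathcal H$. Since $H^2$ is at most the $L^1$ distance, the bias of $V$ for $P[f_3]$ satisfies
$$\delta\le\sum_{\chi\notin\mathcal H}|\hat f(\chi)|^3\le\tau.$$

FoldLabel is a mixing rule of orders $[r,R]$ on the triple products. Theorem 1, (9) and $m\le(4\Lambda^2)^r$ therefore give
$$\mathrm{Adv}_s(\mathsf Z,\mathsf Z_V)\le2\sqrt m\,(16\Lambda^2)^{-r/2}\le2\cdot2^{-r}.\tag{10}$$

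**Step 4: the symmetrized stream is close to fresh data.** Given $\mathcal D$, the symmetrized examples are independent. Their common law $Q$ has density
$$\sum_{\chi\in\mathcal H}(X_\chi+\gamma yY_\chi)\,\chi(x)$$
with respect to the uniform law on $G$, where
$$X_\chi=\mathbb E[\chi(\tilde x)\mid\mathcal D],\qquad Y_\chi=\gamma^{-1}\mathbb E[\tilde y\chi(\tilde x)\mid\mathcal D]=\sum_jc_j\,e_j\big((y_i'\chi(x_i'))_{i\le n'}\big).$$

The signs $y_i'\chi(x_i')$ have mean $\hat f(\chi)^3$. By Lemma 4(ii), (8) and (9), every character satisfies
$$\mathbb E\big(Y_\chi-\hat g_u(\chi)\big)^2\le16\cdot64^{-r}.\tag{11}$$

We have $X_1=1$. For $\chi\ne1$, $X_\chi$ is a convex combination of the variables $e_j((\chi(x_i'))_i)$ with $r\le j\le R$. Lemma 4(i) and (9) give
$$\mathbb EX_\chi^2\le(R/n')^r\le\gamma^216^{-r}.$$

The law $P[\gamma g_u]$ has density $1+\gamma yg_u(x)\ge1/2$. Since $\tau\le\varepsilon/4$, the Fourier support of $g_u$ lies in $\mathcal H$. By Parseval's identity,
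$$\mathbb EH^2(Q,P[\gamma g_u])\le2|\mathcal H|\gamma^2\big(16^{-r}+16\cdot64^{-r}\big)\le34|\mathcal H|\gamma^216^{-r}.$$
Lemma 2 with $X_0=\mathcal D$, together with $m\gamma^2\le4^r$, now gives
$$\mathrm{TV}\big(\mathsf Z_V,P[\gamma g_u]^{\otimes m}\big)\le2\sqrt{34|\mathcal H|}\;2^{-r}.$$
The bound on $|\mathcal H|$ depends only on $\varepsilon$. Adding (10) and enlarging $C$ proves (b). ∎

## Appendix F. Proof of Theorem 4

Put $w_0=d^{-1/2}$. The $j$th partial derivative $G_j$ is the average over the augmented examples of
$$\varphi_j(x,y)=\sum_{S\ni j}w_0^{|S|-1}y\chi_S(x).$$
Each augmented input is marginally uniform, so $\mathbb E\varphi_j^2=(1+1/d)^{d-1}\le e$. Write $E_S=e_r((y_i\chi_S(x_i))_{i\le n})$. Then
$$\mathbb E[G_j\mid\mathcal D]=\sum_{S\ni j}w_0^{|S|-1}E_S,\qquad\mu_j:=\mathbb EG_j=\sum_{S\ni j}w_0^{|S|-1}\hat f(\chi_S)^r.$$
For $j\notin J$ we have $\mu_j=0$. For $j\in J$ we have $\mu_j\ge2\theta$, because $r$ is even. We bound three contributions to $\|G_j-\mu_j\|_2$.

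*Sampling the augmented examples.* This contributes at most $\sqrt{e/m}$.

*Sets $S\not\subseteq J$.* The signs $y\chi_S(x)$ for these sets are centered and mutually orthogonal. Hence the corresponding $E_S$ are orthogonal, each with second moment $1/\binom nr$. Together they contribute at most $\sqrt e\,(r/n)^{r/2}$.

*Sets $S\subseteq J$.* Put $\eta^2=1/(400k)$, $a_0^2=2r^2/(\eta^2n)$ and $a=|\hat f(\chi_S)|$. The variance bound in Lemma 4(i) increases with $a$. For $a\ge a_0$ it is at most $a^{2r}(e^{\eta^2/2}-1)\le\eta^2a^{2r}$. So $E_S$ always has standard deviation at most $\eta(a^r+a_0^r)$. Since $(1+w_0)^k\le e$, these sets contribute at most $\eta\mu_j+e\eta a_0^r$.

Using $r/n\le a_0^2$, we obtain
$$\|G_j-\mu_j\|_2\le\eta\mu_j+\kappa,\qquad\kappa=\frac2{\sqrt m}+2a_0^r.$$
By Chebyshev's inequality, a coordinate outside $J$ is kept with probability at most $\kappa^2/\theta^2$. A coordinate in $J$ is lost with probability at most $8\eta^2+2\kappa^2/\theta^2$. Stage I therefore fails with probability at most
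$$8k\eta^2+8d^k\alpha^{-2r}\kappa^2\le0.02+\frac{64}C+64\Big(\frac{800}C\Big)^r,$$
which is at most $0.05$ for large $C$.

Let $h_J$ be the Stage II predictor built on the true set $J$. A cell containing $N$ real examples has conditional mean squared error at most $2/(N+1)$. For $N\sim\mathrm{Bin}(n,2^{-|J|})$ we have $\mathbb E[1/(N+1)]\le2^k/n$. Hence $\mathbb E\|h_J-f\|^2\le2^{k+1}/n$. By Markov's inequality, this error exceeds $40\cdot2^k/n$ with probability at most $0.05$. When Stage I succeeds, $h=h_J$, and a union bound finishes the proof. ∎

## Appendix G. Proof of Theorem 5

(a) Condition on the real inputs and on all randomness of the augmentation and learner. Their law does not depend on $f$. The output has the form $\sum_{|A|\le r}y_A\psi_A$ for fixed functions $\psi_A$. It therefore lies in a fixed subspace of dimension at most $N_r$.

Let $\Pi$ be the orthogonal projection onto that subspace. Characters are orthonormal, so $\sum_{f\in\Gamma}\|\Pi f\|^2\le N_r$. For each $f\in\Gamma$ we have $\|h-f\|^2\ge1-\|\Pi f\|^2$. Averaging over $f$ and over the conditioning proves the claim.

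(b) The coefficient of $h_\Gamma$ at $\chi\in\Gamma$ is the average of $(f\chi)(\tilde x_t)$. It equals $1$ when $\chi=f$. Otherwise, its conditional mean given $\mathcal D$ is $e_r$ of independent centered signs, and its conditional variance is at most $1/m$. By Lemma 4(i), its second moment is at most $1/\binom nr+1/m$. Sum over $\Gamma$.

(c) The coefficient of $h_\Gamma/\gamma$ at $\chi\in\Gamma$ has conditional mean $Y_\chi$ and conditional variance at most $1/(m\gamma^2)$. By Theorem 3(a), $g_u$ lies in the span of $\Gamma$. Inequality (11) needs only $R/n'\le\rho^2$, which holds for $n\ge Cr$. Summing over $\Gamma$ proves the claim. ∎
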